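\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\iunit}{\mathbf{i}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\BA}{\mathbf{A}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\uG}{\underline{\mathbf{G}}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\diff}{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\JD}{JD}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{A sharp minimax bound for detecting a change of variance from the spectrum of half-heavy tailed Sample Covariance matrices}
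\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\BA_N=\X_N\X_N^T/N$, where $\X_N$ is a real $P\times N$ matrix, $P/N\to y>0$, with standardised i.i.d.\ entries satisfying $\Prob(|x|>u)\le Lu^{-\alpha}$ for some $2<\alpha<4$ and a large constant $L$. The law of the entries is known. We show that, in the worst case over such laws, the smallest $\delta$ for which the eigenvalues distinguish $(1+\delta)\BA_N$ from $\BA_N$ has order $N^{-\alpha/4}(\log N)^{\alpha/2-2}$. An explicit Linear Spectral Statistic attains this rate, which improves on the scale $N^{-\alpha/4}$ of the Central Limit Theorem for resolvent traces. The lower bound covers every function of the eigenvalues. It is proved for entries that are Gaussian variables plus power-law jumps of small variance. For $3<\alpha<4$ this is one fixed regularly varying law; for $\alpha\le3$ the jumps are cut at order $\sqrt N$.
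\end{abstract}

\section{Introduction}

Let $\X_N=(x_{ij})$ be a real $P\times N$ matrix whose entries are i.i.d.\ with mean $0$ and variance $1$, and let $\lambda_1,\dots,\lambda_P$ be the eigenvalues of
\begin{equation}
\BA_N:=\frac{\X_N\X_N^T}{N},\qquad y_N:=\frac PN\to y\in(0,+\infty).
\end{equation}
The entries are called half-heavy tailed when $u^\alpha\Prob(|x_{ij}|>u)$ has a positive finite limit for some $2<\alpha<4$. To a test function $\varphi$ corresponds the Linear Spectral Statistic (LSS)
\begin{equation}
\theta_\varphi^{\BA_N}:=\frac1P\sum_{i=1}^P\varphi(\lambda_i).
\end{equation}

For light-tailed entries an LSS fluctuates on the scale $1/N$ \cite{BS04}, and this underlies tests of the hypothesis that the population covariance $\Sigma$ is the identity \cite{BJYZ09}. With such tests in view, Malysheva \cite{Mal23} proved a Central Limit Theorem (CLT) for half-heavy tailed entries and test functions in the span of the resolvents $(z-x)^{-1}$. There the scale is $N^{-\alpha/4}$. This is a serious loss even against the simplest alternative, $\Sigma=(1+\delta)I$, under which one observes $(1+\delta)\BA_N$: the CLT resolves only $\delta\gg N^{-\alpha/4}$. We ask how much can be recovered by a better test function, or by a statistic of the eigenvalues that is not linear at all.

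The answer is governed by
\begin{equation}\label{eqn:delta}
\delta_N:=\frac{N^{-\alpha/4}}{(\log N)^{2-\alpha/2}}.
\end{equation}
We construct a rational test function of degree $O(\log N)$ that detects small changes $\delta\gg\delta_N$ for every known law with tail $O(u^{-\alpha})$. Our main result is that no function of the eigenvalues detects $\delta\ll\delta_N$ when the entries are Gaussian variables plus power-law jumps of small variance. For $3<\alpha<4$ the example is a fixed half-heavy tailed law. For $2<\alpha\le3$ we have to cut the jumps at order $\sqrt N$, so the law depends on $N$. In the same examples, counting the entries that fall in $[-1,1]$ detects $\delta\gg1/N$. The information is therefore present in the data and is lost in passing to the spectrum.

The scale $N^{-\alpha/4}$ was first found for Wigner matrices \cite{BGM16}, and the limiting covariance was computed in \cite{LM22}. Bao, Lee and Xu \cite{BLX23} obtained a mesoscopic version of the CLT, and showed for a class of symmetric laws and $y\ne1$ that the smallest non-zero eigenvalue fluctuates on this scale when $\alpha<8/3$. These results describe particular statistics and do not limit what others can do. Optimal spectral tests have been studied for light-tailed spiked models \cite{OMH13,Dob17,CL18}. For heavy tails, recent work treats sample correlation matrices \cite{CPW26,HHS26}. These normalise the data first, so they are not functions of the spectrum of $\BA_N$. The closest lower bound that we know is due to Chen and Li \cite{CL26}: a symmetric random matrix that polynomials of degree $C\log N$ cannot tell from the GOE has, after adding Gaussian noise, a spectrum close to that of the GOE in total variation. Their proof rests on optimal eigenvalue rigidity, which fails in our examples (Corollary \ref{cor:anti}).

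Our method is to imitate a dilation of all the entries by a slight change in the frequency of rare entries, of size about $\sqrt N/\log N$. This works for a statistic that depends analytically on each entry in a disc of radius of order $\sqrt N$. We show that averaging over the Gaussian part gives this property to \emph{every} bounded function of the spectrum, outside a few rows and columns. The proof combines a second moment computation over random rotations, as in \cite{MRZ17}, with the Bakry--\'Emery criterion for weakly coupled Gibbs measures on compact groups, as in \cite{AGZ10,GN15}. Splitting the Gaussian noise into parts with different roles is also a feature of \cite{CL26}. The use of polynomials of logarithmic degree in the upper bound comes from the estimation of non-smooth functionals \cite{LNS99,WY19}.

Section \ref{sec:results} states the results. Section \ref{sec:lower} proves the lower bound for all functions of the spectrum. In Section \ref{sec:upper} we construct the test function and prove its CLT. Section \ref{sec:resolvent} proves a lower bound for combinations of resolvent traces that holds for fixed smooth power-law densities and all $2<\alpha<4$. The Appendix lists the standard results that we use.

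\section{Matrix Model, Notations and Main Results}\label{sec:results}

Throughout, $2<\alpha<4$ and $N$ is large. The constants $c,C>0$ do not depend on $N$ and may change from line to line. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_\HS$ for the Hilbert--Schmidt norm, and $d_{\mathrm{TV}}$ for the total variation distance between the laws of two random vectors. Fix a smooth even function $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.

\begin{definition}[Tail class]
The class $\mathcal T(\alpha,L)$ consists of the real laws with mean $0$ and variance $1$ such that $\Prob(|x|>u)\le Lu^{-\alpha}$ for all $u>0$.
\end{definition}

\begin{definition}[Regular functions]
An even $C^1$ function $\nu$ on $\R$ is $\alpha$-regular if
\[
c(1+|x|)^{-\alpha-1}\le\nu(x)\le C(1+|x|)^{-\alpha-1},\qquad |x\nu'(x)|\le C\nu(x).
\]
Its cut version at level $\kappa>0$ is $\nu_N(x):=\nu(x)\chi\big(x/(\kappa\sqrt N)\big)^2$.
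\end{definition}

\begin{definition}[Jump-diffusion laws]
Let $\nu\ge0$ be even and integrable, with $t:=1-\int x^2\nu>0$. Then $\JD(\nu)$ is the law of $\sqrt t\,g+h$, where $g$ is standard Gaussian and $h$ is the sum of the points (the jumps) of an independent Poisson process with intensity $\nu(x)\diff x$.
\end{definition}

\begin{remark}
A sum of $J$ jumps exceeds $u$ in modulus only if one of them exceeds $u/J$. Hence $\Prob(|h|>u)\le Cu^{-\alpha}$ for $\alpha$-regular $\nu$, and $\JD(\nu)$ and $\JD(\nu_N)$ lie in $\mathcal T(\alpha,L)$ with $L$ independent of $N$. For $\nu(x)=a(1+x^2)^{-(\alpha+1)/2}$ the usual one-large-jump asymptotics give $\Prob(|x|>u)\sim(2a/\alpha)u^{-\alpha}$ under $\JD(\nu)$. This law satisfies the assumptions of \cite{Mal23}.
\end{remark}

\begin{theorem}[Lower bound for the whole spectrum]\label{thm:lower}
There is $v_0=v_0(y)\in(0,1/2]$ with the following property. Let $\nu$ be $\alpha$-regular with $\int x^2\nu\le v_0$, and assume one of the following:
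\begin{enumerate}
\item $3<\alpha<4$ and the entries have law $\JD(\nu)$;
\item $2<\alpha<4$ and the entries have law $\JD(\nu_N)$, with $\kappa=\kappa(\alpha,y)$ small enough.
\end{enumerate}
Then for all $\delta>0$,
\begin{equation}
d_{\mathrm{TV}}\big(\spec\BA_N,\ \spec((1+\delta)\BA_N)\big)\le C\,\frac{\delta}{\delta_N}.
\end{equation}
\end{theorem}

The next theorem shows that both exponents in \eqref{eqn:delta} are exact.

\begin{theorem}[A statistic that attains the bound]\label{thm:upper}
There are real rational functions $\varphi_N$ of degree $O(\log N)$, with a single pole on the negative axis and not depending on the law of the entries, such that uniformly over $\mathcal T(\alpha,L)$ and $0\le\delta\le N^{-1/4}$,
\begin{equation}\label{eqn:upper}
\Var\theta_{\varphi_N}^{\BA_N}\le C\delta_N^2,\qquad
\Exp\Big|\theta_{\varphi_N}^{(1+\delta)\BA_N}-\theta_{\varphi_N}^{\BA_N}-\delta\Big|\le C\delta N^{-c}.
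\end{equation}
For a fixed half-heavy tailed law the variance is also at least $c\delta_N^2$, and the standardised statistic converges in distribution to $\mathcal N(0,1)$.
\end{theorem}

Let $\mathrm{err}_N(Q,\delta)$ be the least sum of the two error probabilities among tests of $\Sigma=I$ against $\Sigma=(1+\delta)I$ that know the entry law $Q$ and observe only the eigenvalues.

\begin{corollary}[Minimax rate]
Let $2<\alpha<4$, let $L$ be large enough, and let $0<\delta=\delta(N)\le N^{-1/4}$. Then $\sup_{Q\in\mathcal T(\alpha,L)}\mathrm{err}_N(Q,\delta)$ tends to $1$ if $\delta/\delta_N\to0$, and to $0$ if $\delta/\delta_N\to\infty$.
\end{corollary}

\begin{proof}
The first claim follows from case 2 of Theorem \ref{thm:lower}. For the second, reject when the LSS of $\varphi_N$ exceeds its null mean by $\delta/2$, and use \eqref{eqn:upper}.
\end{proof}

\begin{corollary}[Anti-concentration]\label{cor:anti}
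Under the assumptions of Theorem \ref{thm:lower}, let $T$ be a function of the eigenvalues that is homogeneous of degree one, such as the $k$-th largest eigenvalue for any $k$. Then $\Prob(u<T\le(1+\delta)u)\le C\delta/\delta_N$ for all $u,\delta>0$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:lower} to the event $\{T\le(1+\delta)u\}$.
\end{proof}

We do not prove case 1 of Theorem \ref{thm:lower} for $\alpha\le3$. For the statistics of \cite{Mal23}, however, a lower bound holds in the whole range of $\alpha$, with neither a cut nor a Gaussian component. It applies, for example, to the standardised Student law.

\begin{theorem}[Lower bound for resolvent traces]\label{thm:resolvent}
Suppose that the entries have an $\alpha$-regular density. Fix a compact set $\mathcal Z\subset\C\setminus[0,\infty)$ and $D>0$. For every complex measure $\mathfrak m$ on $\mathcal Z$, of total variation $\|\mathfrak m\|$, the function $\varphi(x)=\int(z-x)^{-1}\mathfrak m(\diff z)$ satisfies
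\begin{equation}
\bigg|\frac{\diff}{\diff\delta}\Exp\,\theta_\varphi^{(1+\delta)\BA_N}\Big|_{\delta=0}\bigg|
\le\frac{C}{\delta_N}\sqrt{\Var\theta_\varphi^{\BA_N}}+CN^{-D}\|\mathfrak m\|,
\end{equation}
with $C$ independent of $\mathfrak m$.
\end{theorem}

In particular, if $\|\mathfrak m\|$ grows at most polynomially and the mean responds to $\delta$ at unit rate, then the standard deviation is at least $c\delta_N$.

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

We write the derivative along the dilation as a sum over the entries. We then express each summand through a change of the jump intensity, up to a remainder, and bound the sum of the remainders. Let $\bar\nu$ stand for $\nu$ in case 1 and for $\nu_N$ in case 2, and put $t=1-\int x^2\bar\nu\in[1/2,1]$.

\subsection{Reduction to functions of one entry}

Call $F:\R^{P\times N}\to\R$ spectral if $F(UMV^T)=F(M)$ for all orthogonal $U,V$. Observing $\spec\BA_N$ is equivalent to observing $U\X_NV^T$ with independent Haar matrices $U,V$. So the total variation distance can be computed by testing against smooth, compactly supported spectral functions with $|F|\le1$. This class is preserved by $F\mapsto F(\sigma\,\cdot)$. It is therefore enough to prove, uniformly over the class, that
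\begin{equation}\label{eqn:goal}
\bigg|\frac{\diff}{\diff\sigma}\Exp F(\sigma\X_N)\Big|_{\sigma=1}\bigg|\le\frac C{\delta_N}.
\end{equation}

Write $\X_N=H+\sqrt t\,W$, where $H$ is the matrix of the jump parts and $W$ has i.i.d.\ standard Gaussian entries. The function $\tilde F(M):=\Exp F(M+\sqrt t\,W)$ is spectral. Its first two derivatives are, up to constants, Hermite coefficients of a bounded function, so Bessel's inequality gives
\begin{equation}\label{eqn:hermite}
|\tilde F|\le1,\qquad\|\nabla\tilde F\|_\HS\le C,\qquad\|\nabla^2\tilde F\|_\HS\le C.
\end{equation}
Define the random functions $\phi_{ij}(x):=\tilde F(H+xe_ie_j^T)$ and the linear functional
\begin{equation}
\ell(\phi):=t\phi''(0)+\int x\phi'(x)\bar\nu(x)\diff x.
\end{equation}
Gaussian integration by parts and the Mecke formula (Lemma \ref{lem:mecke}) yield
\begin{equation}\label{eqn:derivative}
\frac{\diff}{\diff\sigma}\Exp F(\sigma\X_N)\Big|_{\sigma=1}=\Exp\sum_{i,j}x_{ij}\partial_{ij}F(\X_N)=\Exp\sum_{i,j}\ell(\phi_{ij}).
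\end{equation}

\subsection{Imitating the dilation by jumps}

Fix $D>0$ and $c_0>0$, with $c_0\le\kappa/3$ if $\bar\nu=\nu_N$. Set
\begin{gather*}
R:=c_0\sqrt N,\qquad K:=D\log N,\qquad\rho:=R/K,\\
\ell_1(\phi):=t\phi''(0)+\int x\phi'(x)\chi(x/\rho)\bar\nu(x)\diff x.
\end{gather*}
The next lemma holds for every $\alpha$-regular $\nu$ with $t=1-\int x^2\bar\nu\ge0$.

\begin{lemma}\label{lem:kernel}
There are functions $w_1,w_2$, each with integral zero and vanishing wherever $\bar\nu$ does, such that the following holds with $w=w_1+w_2$.
\begin{enumerate}
\item $PN\int w^2/\bar\nu\le C\delta_N^{-2}$ and $\int|w_1|\le CK^2/N$.
\item If $\phi\in C^2(\R)$ and $\phi,\phi'$ are bounded, then
\[
\ell(\phi)=\int\phi w+\cR(\phi),\qquad\text{where }\ \cR(\phi):=\ell_1(\phi)-\int\phi w_1.
\]
\item If $\phi$ is holomorphic and bounded by $M$ in the disc $|x|<4R$, then $|\cR(\phi)|\le CMN^{-D}$.
\end{enumerate}
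\end{lemma}

\begin{proof}
Put $w_2:=-\big(x(1-\chi(x/\rho))\bar\nu\big)'$. Part 2 is then an integration by parts. In both cases $(x\bar\nu')^2\le C\bar\nu\nu$, so
\[
\int w_2^2/\bar\nu\le C\int_{|x|\ge\rho}\nu\le C\rho^{-\alpha}\le C\rho^{\alpha-4}.
\]

To build $w_1$ we use a smoothed form of the Gaussian-damped sinc kernel of sampling theory. Let $\eta$ be a smooth probability density supported in $[2,3]$, and set
\[
k_0(u):=\int\frac{\sin\omega u}{\pi u}\eta(\omega)\diff\omega,\qquad
k(u):=\frac1\rho k_0\Big(\frac u\rho\Big)e^{-Ku^2/R^2}\chi\Big(\frac uR\Big).
\]
The Fourier transform of $k_0$ is smooth and compactly supported, so $k_0$ is a Schwartz function. The other two factors of $k$ vary on scales larger than $\rho$. Hence
\begin{equation}\label{eqn:kbound}
|k''(u)|\le C\rho^{-3}(1+|u|/\rho)^{-4}.
\end{equation}

We claim that if $f$ is holomorphic and bounded by $M$ in $|u|\le2R$, then
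\begin{equation}\label{eqn:reproduce}
\Big|\int fk-f(0)\Big|\le CMe^{-K}.
\end{equation}
The range $R\le|u|\le2R$ contributes $O(Me^{-K})$. The rest is an average over $\lambda\in[2K/R,3K/R]$ of
\[
\int_{-R}^Rf(u)\,\frac{e^{\iunit\lambda u}-e^{-\iunit\lambda u}}{2\pi\iunit u}\,e^{-Ku^2/R^2}\diff u.
\]
Let the path pass just below $0$. Move the first term to the upper half, and the second to the lower half, of the boundary of the square $[-R,R]^2$. The first move produces the residue $f(0)$. At a point $u=a+\iunit b$ of the new paths we have $|u|\ge R$, and the exponential factors have modulus at most
\[
\exp\big(-2K|b|/R-K(a^2-b^2)/R^2\big)\le e^{-K}.
\]
This proves \eqref{eqn:reproduce}.

Now put $w_1(u):=\ell_1(k(u-\cdot))$. It is supported in $[-3R,3R]$, where $\bar\nu=\nu$. Also $\int\phi w_1=\ell_1(\phi*k)$, and in particular $\int w_1=0$. Since $\bar\nu$ is even and $t+\int x^2\bar\nu=1$,
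\begin{equation}\label{eqn:l1}
|\ell_1(\phi)|\le\sup_{|x|\le2\rho}|\phi''(x)|.
\end{equation}
Thus $w_1$ obeys the bound in \eqref{eqn:kbound}. It follows that $\int|w_1|\le C\rho^{-2}$ and $\int w_1^2/\bar\nu\le C\rho^{\alpha-4}$. Part 1 holds because $PN\rho^{\alpha-4}\le C\delta_N^{-2}$. For part 3, write $\cR(\phi)=\ell_1(\phi-\phi*k)$, use \eqref{eqn:l1}, and apply \eqref{eqn:reproduce} to $f=\phi''(x+\cdot)$ for $|x|\le2\rho$.
\end{proof}

Let $S$ be the sum of $w(x)/\bar\nu(x)$ over all jumps $x$ of all entries. It has mean zero and variance $PN\int w^2/\bar\nu$. By the Mecke formula,
\[
\Big|\Exp\sum_{i,j}\int\phi_{ij}w\Big|=\big|\Exp[\tilde F(H)S]\big|\le\sqrt{\Var S}\le C/\delta_N.
\]
In view of \eqref{eqn:derivative}, the bound \eqref{eqn:goal} will follow from
\begin{equation}\label{eqn:remainder}
\Exp\Big|\sum_{i,j}\cR(\phi_{ij})\Big|\le CN^{\alpha/4}.
\end{equation}

\subsection{Analyticity in rank-one directions}

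Gaussian smoothing alone keeps $\phi_{ij}$ bounded only within a constant distance of the real axis. The invariance of $F$ improves this to a disc of radius of order $\sqrt N$, provided that the direction nearly avoids the large singular values of $H$.

\begin{lemma}\label{lem:analytic}
There are $\epsilon,c_1,C>0$, depending only on $y$, with the following property. Let $\R^P=\cU_0\oplus\cU_1$ and $\R^N=\cV_0\oplus\cV_1$ be orthogonal decompositions such that $p=\dim\cU_0\ge P/2$ and $n=\dim\cV_0\ge N/2$ are even. Let $H=H_0\oplus H_1$ be deterministic, with $H_k:\cV_k\to\cU_k$ and $\|H_0\|\le\epsilon\sqrt N$. For unit vectors $u=u_0+u_1$ and $v=v_0+v_1$, decomposed accordingly, put
\[
a:=N^{-1/2}+\|u_1\|^2,\qquad b:=N^{-1/2}+\|v_1\|^2.
\]
Then $x\mapsto\tilde F(H+xuv^T)$ extends to an entire function, which is bounded by $C$ in the disc $|x|^2\le c_1/(ab)$.
\end{lemma}

\begin{proof}
Put $s=t/2\ge1/4$ and $F_1(M):=\Exp F(M+\sqrt s\,W)$. For real matrices $M,Z$ with $\|Z\|_\HS=1$, the formula
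\[
F_1(M+xZ)=\Exp\bigg[F(M+\sqrt s\,W)\exp\Big(\frac{x\langle Z,W\rangle}{\sqrt s}-\frac{x^2}{2s}\Big)\bigg]
\]
defines an entire extension in $x$, bounded by $e^{2|x|^2}$. Suppose that $Z$ is random and $Z'$ is an independent copy. Averaging the exponential over $Z$ and applying the Cauchy--Schwarz inequality in $W$, we get
\begin{equation}\label{eqn:replica}
\big|\Exp_ZF_1(M+xZ)\big|^2\le\Exp\exp\big(|x|^2\langle Z,Z'\rangle/s\big).
\end{equation}

The other half of the noise will supply the randomness of $Z$. From now on let $M=H+\sqrt s\,W$, so that $\tilde F(H+xuv^T)=\Exp F_1(M+xuv^T)$. Take $(U,V)$ Haar distributed on $SO(\cU_0)\times SO(\cV_0)$ and independent of $M$. Extend $U$ and $V$ by the identity on $\cU_1$ and $\cV_1$, and put $\Lambda:=U^TMV$. As $F_1$ is spectral,
\[
F_1(M+xuv^T)=F_1(\Lambda+xZ),\qquad Z:=(U^Tu)(V^Tv)^T,
\]
for real $x$ and hence for complex $x$.

The joint density of $(\Lambda,U,V)$ is proportional to $\exp(-\|U\Lambda V^T-H\|_\HS^2/2s)$. So, given $\Lambda$, the pair $(U,V)$ has density proportional to $e^\Phi$, where
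\[
\Phi(U,V):=\langle H_0,U\Lambda_{00}V^T\rangle/s
\]
and $\Lambda_{00}$ is the block of $\Lambda$ from $\cV_0$ to $\cU_0$. We have $\|\Lambda_{00}\|\le\epsilon\sqrt N+\|W\|$. Hence, for $\epsilon\le1$, there is $C_0=C_0(y)$ such that $\|\Lambda_{00}\|>C_0\sqrt N$ has probability at most $e^{-N/2}$. Since $|x|^2\le c_1N$, this event contributes at most $1$ to $|\Exp F_1(\Lambda+xZ)|$ when $c_1\le1/4$.

Fix $\Lambda$ with $\|\Lambda_{00}\|\le C_0\sqrt N$. A unit-speed geodesic has the form $\tau\mapsto(Ue^{\tau A},Ve^{\tau B})$, with antisymmetric $A,B$ and $\|A\|_\HS^2+\|B\|_\HS^2=1$. The second derivative of $\Phi$ along it at $\tau=0$ has modulus
\[
s^{-1}\big|\langle H_0,U(A^2\Lambda_{00}-2A\Lambda_{00}B+\Lambda_{00}B^2)V^T\rangle\big|\le8\epsilon C_0N.
\]
For small $\epsilon$, Lemma \ref{lem:be} therefore applies with $\varkappa=cN$.

Let $(U',V')$ be a conditionally independent copy of $(U,V)$, and put
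\[
\zeta_1:=\langle U^Tu_0,U'^Tu_0\rangle,\qquad\zeta_2:=\langle V^Tv_0,V'^Tv_0\rangle.
\]
For fixed $(U',V')$ these are $1$-Lipschitz functions of $(U,V)$. They are centred, because $p$ and $n$ are even and $(U,V)\mapsto(-U,-V)$ preserves $\Phi$. Hence $\Exp\exp(cN\zeta_k^2)\le\sqrt2$. Finally,
\begin{align*}
|\langle Z,Z'\rangle|&=\big|\zeta_1+\|u_1\|^2\big|\,\big|\zeta_2+\|v_1\|^2\big|\\
&\le ab(1+\sqrt N|\zeta_1|)(1+\sqrt N|\zeta_2|)\le ab(2+N\zeta_1^2+N\zeta_2^2).
\end{align*}
If $|x|^2ab\le c_1$ and $c_1$ is small, the right-hand side of \eqref{eqn:replica} is bounded, by the Cauchy--Schwarz inequality. Thus $|\Exp[F_1(\Lambda+xZ)\mid\Lambda]|\le C$, and we average over $\Lambda$.
\end{proof}

We now take $D=2$ in Lemma \ref{lem:kernel}, and also require $c_0\le\sqrt{c_1}/8$.

\subsection{Exceptional rows and columns}

Call a singular value of $H$ large if it exceeds $\epsilon\sqrt N$. Let $\Pi$ and $\Pi'$ be the projections onto the spans of the corresponding left and right singular vectors, and put
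\[
n(H):=\#\big\{i:\|\Pi e_i\|^2>\tfrac12N^{-1/2}\big\}+\#\big\{j:\|\Pi'e_j\|^2>\tfrac12N^{-1/2}\big\}.
\]
Define also $Y\ge0$ by $Y^2:=\sum_{i,j}\int\phi_{ij}'(x)^2\bar\nu(x)\diff x$. If $J_{ij}$ is the number of jumps in the entry $(i,j)$, the Mecke formula and \eqref{eqn:hermite} give
\begin{equation}\label{eqn:Y}
\Exp Y^2=\Exp\sum_{i,j}J_{ij}\big(\partial_{ij}\tilde F(H)\big)^2\le C\,\Exp\max_{i,j}J_{ij}\le C\log N.
\end{equation}

\begin{lemma}\label{lem:exceptional}
If $H$ has at most $r-2$ large singular values, where $r\le\min(P,N)/2$, then
\begin{multline*}
\Big|\sum_{i,j}\cR(\phi_{ij})\Big|\le C\Big[\big(n(H)+\sqrt N\big)\big(K^2+rN^{-1/2}\big)+\sqrt{rN}\\
+rN^{1-\alpha/4}+r^2N^{1/2-\alpha/4}+rN^{1/4}(1+Y)\Big].
\end{multline*}
\end{lemma}

\begin{proof}
Take for $\cU_1,\cV_1$ the ranges of $\Pi,\Pi'$, enlarged so that their orthogonal complements have even dimension. For this we add at most one pair of singular vectors and, if $N-P$ is odd, one null vector in the space of larger dimension. Then $\dim\cU_1,\dim\cV_1\le r$, and Lemma \ref{lem:analytic} applies.

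Let $\mu_i$ and $\mu_j'$ be the squared norms of the projections of $e_i$ on $\cU_1$ and of $e_j$ on $\cV_1$. Each family lies in $[0,1]$ and has sum at most $r$. The function $\phi_{ij}$ is bounded by $C$ in the disc of radius $R_{ij}$, where
\[
R_{ij}^{-2}=c_1^{-1}(N^{-1/2}+\mu_i)(N^{-1/2}+\mu_j').
\]
Put $B:=\{i:\mu_i>N^{-1/2}\}$ and $B':=\{j:\mu_j'>N^{-1/2}\}$. The added vectors have total mass at most $2$ on each side, so
\[
n_1:=|B|+|B'|\le n(H)+8\sqrt N.
\]
Let $\mathcal B$ be the set of pairs $(i,j)$ with $i\in B$ or $j\in B'$. Outside $\mathcal B$ we have $R_{ij}\ge4R$, so these pairs contribute $O(1)$ in total, by part 3 of Lemma \ref{lem:kernel}.

On $\mathcal B$ we put $t_1:=t+\int x^2\chi(x/\rho)\bar\nu\le1$ and split
\[
\cR(\phi)=-\int\phi w_1+t_1\phi''(0)+\big(\ell_1(\phi)-t_1\phi''(0)\big).
\]

\emph{The first term.} Since $|\mathcal B|\le CNn_1$ and $\int|w_1|\le CK^2/N$, it contributes at most $Cn_1K^2$.

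\emph{The second term.} We sum over the rows in $B$, add the sum over the columns in $B'$, and subtract the sum over $B\times B'$. By \eqref{eqn:hermite} the last sum is at most $C\sqrt{|B||B'|}\le Cn_1$ in modulus. The sum over the rows is $\sum_{i\in B}\mathcal H_{ii}$, where $\mathcal H$ is the symmetric $P\times P$ matrix defined by
\[
\langle u,\mathcal Hu'\rangle=\sum_j\nabla^2\tilde F(H)[ue_j^T,u'e_j^T].
\]
This expression does not change if $(e_j)$ is replaced by another orthonormal basis. Changing the sign on both $\cU_0$ and $\cV_0$ fixes $H$ and $\tilde F$. It follows that $\mathcal H=\mathcal H_0\oplus\mathcal H_1$ on $\cU_0\oplus\cU_1$.

For a unit vector $u\in\cU_0$, Lemma \ref{lem:analytic} and Cauchy's estimate give
\[
|\langle u,\mathcal Hu\rangle|\le C\sum_jN^{-1/2}(N^{-1/2}+\mu_j')\le C(1+rN^{-1/2}).
\]
The matrix $\mathcal H_1$ has rank at most $r$, and $\|\mathcal H\|_\HS\le\sqrt N\|\nabla^2\tilde F\|_\HS$. So its trace norm is at most $C\sqrt{rN}$. Therefore
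\[
\Big|\sum_{i\in B}\mathcal H_{ii}\Big|\le Cn_1(1+rN^{-1/2})+C\sqrt{rN}.
\]
The columns are treated in the same way.

\emph{The third term.} The set $\mathcal B_0:=\{(i,j):\mu_i\mu_j'>N^{-1/2}\}\subset\mathcal B$ has at most $r^2\sqrt N$ elements. By the Cauchy--Schwarz inequality and \eqref{eqn:hermite}, it contributes at most
\[
\sum_{\mathcal B_0}\Big(|\phi_{ij}''(0)|+\int|x\phi_{ij}'(x)|\bar\nu(x)\diff x\Big)\le CrN^{1/4}(1+Y).
\]
For the other pairs put
\[
\psi(x):=\tfrac12\big(\phi_{ij}(x)+\phi_{ij}(-x)\big)-\phi_{ij}(0)-\tfrac12\phi_{ij}''(0)x^2.
\]
Cauchy's estimates in the disc and the bound $|\phi_{ij}|\le1$ on $\R$ show that $|\psi(x)|\le C\min(x^4/R_{ij}^4,\,x^2/R_{ij}^2)$ for all real $x$. Since $2<\alpha<4$,
\[
|\ell_1(\phi_{ij})-t_1\phi_{ij}''(0)|=\Big|\int\psi\cdot\big(x\chi(x/\rho)\bar\nu\big)'\Big|\le C\int\frac{|\psi(x)|}{|x|^{\alpha+1}}\diff x\le CR_{ij}^{-\alpha}.
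\]
On $\mathcal B$ we have $R_{ij}^{-2}\le C\big(N^{-1/2}(\mu_i+\mu_j')+\mu_i\mu_j'\big)$. So on $\mathcal B\setminus\mathcal B_0$,
\[
R_{ij}^{-\alpha}\le C\big(N^{-\alpha/4}(\mu_i+\mu_j')+N^{1/2-\alpha/4}\mu_i\mu_j'\big).
\]
The sum of the right-hand side over all pairs is at most $C(rN^{1-\alpha/4}+r^2N^{1/2-\alpha/4})$.
\end{proof}

\subsection{Large singular values of the jump matrix}

\begin{lemma}\label{lem:outliers}
For $v_0=v_0(y)$ small enough, the following holds.
\begin{enumerate}
\item In case 1, let $\gamma>0$ be small enough. With probability $1-O(N^{-2})$ the matrix $H$ has at most $r_0:=N^{2-\alpha/2+4\gamma}$ large singular values. Moreover, $\Exp\,n(H)\le CN^{3-3\alpha/4+8\gamma}$.
\item In case 2, with probability $1-O(N^{-2})$ it has no large singular value.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $0<\gamma\le(\alpha-2)/(4\alpha)$. Call a jump big if its modulus exceeds $N^{1/2-\gamma}$, and write $H=H'+H''$, where $H''$ collects the big jumps. With probability $1-O(N^{-2})$ all $J_{ij}\le\log N$. Then $H'$ coincides with its entrywise truncation at $N^{1/2-\gamma}\log N$. Lemma \ref{lem:bvh} shows that, for small $v_0$,
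\begin{equation}\label{eqn:Hprime}
\|H'\|\le\tfrac12\epsilon\sqrt N\quad\text{with probability }1-O(N^{-2}).
\end{equation}
The number of big jumps in a given row or column is Poisson, with mean at most $CN^{1-\alpha/2+\alpha\gamma}\le CN^{-(\alpha-2)/4}$.

In case 2 put $q=\lceil12/(\alpha-2)\rceil$. With probability $1-O(N^{-2})$ every row and column contains at most $q$ big jumps, each of modulus at most $2\kappa\sqrt N$. The Schur test then gives $\|H''\|\le2q\kappa\sqrt N$. Part 2 follows for $\kappa\le\epsilon/(4q)$.

In case 1, with probability $1-O(N^{-2})$ there are at most $r_0$ big jumps in total, so $\rank H''\le r_0$. Put $\lambda_0:=\epsilon^2N/2$. By \eqref{eqn:Hprime}, with the same probability $H^TH$ has at most $r_0$ eigenvalues above $\lambda_0$. This proves the first claim.

To bound $n(H)$, fix $i$ and let $h\in\R^N$ be the $i$-th row of $H$. The matrix $\Gamma:=H^TH-hh^T$ is independent of $h$. Let $\Theta$ be its spectral projection for $(\lambda_0,\infty)$. Since $\Gamma\le H^TH$, we have $\rank\Theta\le r_0$ with probability $1-O(N^{-2})$.

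Recall that $\Pi'$ is the spectral projection of $H^TH$ for $(2\lambda_0,\infty)$. We compare it with $\Theta$ by the Davis--Kahan argument. If $H^THv=\lambda v$ and $\Gamma v'=\lambda'v'$, then
\[
(\lambda-\lambda')\langle v,v'\rangle=\langle v,h\rangle\langle h,v'\rangle.
\]
Summing the squares over $\lambda>2\lambda_0$ and $\lambda'\le\lambda_0$ gives $\|\Pi'(I-\Theta)\|_\HS\le\|h\|\|\Pi'h\|/\lambda_0$. Hence
\[
\|\Pi'h\|\le\|\Theta h\|+\|h\|^2\|\Pi'h\|/\lambda_0.
\]
If row $i$ contains no big jump and \eqref{eqn:Hprime} holds, then $\|h\|^2\le\lambda_0/2$, and therefore
\begin{equation}\label{eqn:mass}
\|\Pi e_i\|^2\le\frac{\|\Pi'h\|^2}{2\lambda_0}\le\frac{2\|\Theta h\|^2}{\lambda_0}.
\end{equation}

Now condition on $\Gamma$, with $\rank\Theta\le r_0$. The vectors $Z_j:=h_j\Theta e_j$ are independent and symmetric, and their sum is $\Theta h$. Put $u:=N^{1/4-\gamma}$. Then
\[
\Prob\big(\max_j\|Z_j\|>u\big)\le Cu^{-\alpha}\sum_j\|\Theta e_j\|^\alpha\le Cr_0u^{-\alpha}\le CN^{2-3\alpha/4+8\gamma}.
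\]
Because $\alpha>3$, we have $\sum_j\Exp\|Z_j\|^2\le r_0\le u^2$ for small $\gamma$. By Lemma \ref{lem:moments}, the $q$-th moment of $\|\sum_jZ_j\mathbf 1_{\|Z_j\|\le u}\|$ is at most $C_qu^q$ for every $q\ge2$. So this norm exceeds $cN^{1/4}$ with probability $O(N^{-2})$. Together with \eqref{eqn:mass}, this gives
\[
\Prob\big(\|\Pi e_i\|^2>\tfrac12N^{-1/2}\big)\le CN^{1-\alpha/2+4\gamma}+CN^{2-3\alpha/4+8\gamma}.
\]
The second term dominates. We sum over $i$ and argue in the same way for the columns.
\end{proof}

\subsection{Conclusion of the proof}

It remains to check \eqref{eqn:remainder}. By \eqref{eqn:hermite} and \eqref{eqn:l1} we always have $|\cR(\phi_{ij})|\le C$. So events of probability $O(N^{-2})$ contribute $O(1)$. Outside them we apply Lemma \ref{lem:exceptional} and \eqref{eqn:Y}.

In case 2 we have $r=2$ and $n(H)=0$. The resulting bound is $C\sqrt N\log^2N$, which is $o(N^{\alpha/4})$ for every $\alpha>2$.

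In case 1 we take $r=r_0+2\le\sqrt N$. Up to logarithms and factors $N^{O(\gamma)}$, the terms of the bound are powers of $N$ with exponents
\[
3-\tfrac{3\alpha}4,\qquad\tfrac12,\qquad\tfrac32-\tfrac\alpha4,\qquad\tfrac92-\tfrac{5\alpha}4,\qquad\tfrac94-\tfrac\alpha2.
\]
For $\alpha>3$ all of these are below $3/4$, and hence below $\alpha/4$. Taking $\gamma$ small proves \eqref{eqn:remainder} and Theorem \ref{thm:lower}. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

We choose $\varphi_N$ so that a small entry contributes about $x_{ij}^2/N$ to $\Tr\varphi_N(\BA_N)$, while the leading contribution of any entry is $O((\log N)^{-2})$. The constants in this section are uniform over $\mathcal T(\alpha,L)$, and the exponents $c$ depend only on $\alpha$.

\subsection{Construction of the test function}

Fix a small $\omega_0=\omega_0(y)>0$. For complex $|\xi|\le1/2$ define
\[
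\omega:=\omega_0(1+\xi),\quad s:=\frac{(1-\omega)(1-y_N\omega)}{\omega},\quad m:=\frac{\omega}{1-y_N\omega},\quad\underline m:=\frac\omega{1-\omega}.
\]
This parametrises the Marchenko--Pastur equations at the point $-s$:
\begin{equation}\label{eqn:mp}
sm(1+\underline m)=s\underline m(1+y_Nm)=1,\qquad sm\underline m=1-sm=\omega.
\end{equation}
We choose $\omega_0$ so small that $\Re s\ge10(1+y)$ and $|sm|,|s\underline m|\le2$ on this disc.

Let $\mathsf T_d$ be the Chebyshev polynomial of degree $d$, and put
\[
\Psi(u):=\frac{1-\mathsf T_d(1-2u)}{2d^2}=\sum_{k=1}^db_ku^k,\qquad\text{so that}\quad\Psi(\sin^2\vartheta)=\frac{\sin^2(d\vartheta)}{d^2}.
\]
Then $b_1=1$, and $0\le\Psi(u)\le\min(u,d^{-2})$ on $[0,1]$. All zeros of $\Psi$ lie in $[0,1]$, so its coefficients alternate in sign and $\sum_k|b_k|8^k=|\Psi(-8)|\le34^d$.

For a holomorphic function $f(\xi)=\sum_{k\ge0}f_k\xi^k$ put $\mathcal L(f):=\omega_0^{-1}\sum_{k=1}^d(-1)^{k-1}b_kf_{k-1}$. Then
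\begin{equation}\label{eqn:L}
|\mathcal L(f)|\le C\,34^d\sup_{|\xi|\le1/8}|f|,\qquad\mathcal L(\omega_0)=1,\qquad\mathcal L\Big(\frac u{1+u\xi}\Big)=\frac{\Psi(u)}{\omega_0}.
\end{equation}
The test function is
\begin{equation}
\varphi_N(x):=\mathcal L\Big(\frac{\partial_\xi s}{s+x}\Big),\qquad d:=\lceil c'\log N\rceil.
\end{equation}
It is a real polynomial of degree at most $d$ in $1/(s_0+x)$, where $s_0>0$ is the value of $s$ at $\xi=0$. The constant $c'=c'(\alpha)>0$ is taken so small that the factors $34^d$ below are absorbed by the factors $N^{-c}$.

\subsection{Resolvent estimates}

Put $\mathbf Y:=\X_N/\sqrt N$, $\G:=(s+\mathbf Y\mathbf Y^T)^{-1}$ and $\uG:=(s+\mathbf Y^T\mathbf Y)^{-1}$.

\begin{lemma}\label{lem:local}
Uniformly in $|\xi|\le1/2$, we have $\Exp|\G_{ii}-m|+\Exp|\uG_{jj}-\underline m|\le CN^{-c}$.
\end{lemma}

\begin{proof}
Denote the two expectations by $e$ and $\underline e$. They do not depend on $i$ and $j$. Let $\mathbf y$ be the $i$-th row of $\mathbf Y$, and let $\uG^{(i)}$ be $\uG$ with that row removed. The Schur complement formula gives $\G_{ii}=1/(s(1+q))$ with $q=\mathbf y^T\uG^{(i)}\mathbf y$. By \eqref{eqn:mp},
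\[
\G_{ii}-m=sm\,\G_{ii}(\underline m-q).
\]
The off-diagonal part of $q$ has $L^2$ norm $O(N^{-1/2})$. Fix $1<p<\alpha/2$. By Lemma \ref{lem:moments}, the diagonal part differs from $N^{-1}\Tr\uG^{(i)}$ by $O(N^{1/p-1})$ in $L^p$. Also $|\Tr\uG^{(i)}-\Tr\uG|\le C$ by Lemma \ref{lem:rank}. Since $|\G_{ii}|\le1/\Re s$, we obtain $e\le2(\underline e+CN^{-c})/\Re s$. The same argument for a column gives $\underline e\le2(y_Ne+CN^{-c})/\Re s$. As $\Re s\ge10(1+y)$, the claim follows.
\end{proof}

We can now prove the second bound in \eqref{eqn:upper}. The definition of $\varphi_N$ gives $x\varphi_N'(x)=\mathcal L\big(\partial_\xi\frac x{s+x}\big)$. Hence
\[
a\frac{\diff}{\diff a}\theta_{\varphi_N}^{a\BA_N}=\mathcal L(\partial_\xi f_a),\qquad f_a:=\frac1P\Tr\frac{a\BA_N}{s+a\BA_N}.
\]
For $a\ge1$ we have $|f_a-f_1|\le C(a-1)$. By \eqref{eqn:mp} and Lemma \ref{lem:local}, $\Exp|f_1-\omega|\le CN^{-c}$. Since $\partial_\xi\omega=\omega_0$, Cauchy's formula on $|\xi|=1/2$ and \eqref{eqn:L} show that
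\[
\Exp|\mathcal L(\partial_\xi f_a)-1|\le CN^{-c}\qquad\text{for }1\le a\le1+N^{-1/4}.
\]
It remains to divide by $a$ and integrate over $[1,1+\delta]$.

\subsection{Approximation by a sum of independent variables}

Put $\beta_{ij}:=x_{ij}/\sqrt N$ and $u_{ij}:=\omega_0\beta_{ij}^2/(1+\omega_0\beta_{ij}^2)$.

\begin{lemma}\label{lem:linear}
The random variable $\Delta:=\Tr\varphi_N(\BA_N)-\omega_0^{-1}\sum_{i,j}\Psi(u_{ij})$ satisfies $\Var\Delta\le CN^{2-\alpha/2-c}$.
\end{lemma}

\begin{proof}
Fix $(i,j)$ and write $\beta=\beta_{ij}$ and $u=u_{ij}$. A superscript $0$ will mean that the entry $x_{ij}$ has been set to zero. The matrix
$\left(\begin{smallmatrix}s&\mathbf Y\\-\mathbf Y^T&1\end{smallmatrix}\right)$
has determinant $\det(s+\BA_N)$. Its inverse is
$\left(\begin{smallmatrix}\G&-\G\mathbf Y\\\mathbf Y^T\G&s\uG\end{smallmatrix}\right)$,
of norm at most $C$. The determinant formula for a rank-two perturbation gives
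\begin{equation}\label{eqn:det}
\frac{\det(s+\BA_N)}{\det(s+\BA_N^0)}=(1+\beta g)^2+\beta^2\hat\omega,\qquad g:=(\G^0\mathbf Y^0)_{ij},\quad\hat\omega:=s\G_{ii}^0\uG_{jj}^0.
\end{equation}
The functions $g$ and $\hat\omega$ are bounded and independent of $\beta$.

Removing the entry changes the inverse by at most $C|\beta|$ in norm. By exchangeability, $\Exp|(\G\mathbf Y)_{ij}|^2=\Exp\|\G\mathbf Y\|_\HS^2/(PN)\le C/N$. Let $g_*$ and $\omega_*$ be the suprema of $|g|$ and $|\hat\omega-\omega|$ over $|\xi|\le1/4$. These facts, Lemma \ref{lem:local} and Cauchy's formula give
\[
\Exp g_*^2\le C/N,\qquad\Exp\omega_*^2\le CN^{-c}.
\]

We have $|1+\beta^2\omega|\ge1+\beta^2\omega_0/2$. So, on $|\xi|\le1/4$, the quotient of \eqref{eqn:det} by $1+\beta^2\omega$ equals $1+O(\mathcal E)$, where
\[
\mathcal E:=\min(1,|\beta|)\,g_*+\min(1,\beta^2)\,\omega_*.
\]
If $\mathcal E$ is below a small constant, we take the logarithmic derivative in $\xi$ and obtain
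\[
\sup_{|\xi|\le1/8}\Big|(\partial_\xi s)(\Tr\G-\Tr\G^0)-\frac u{1+u\xi}\Big|\le C\mathcal E.
\]
Otherwise the same inequality holds because its left-hand side is bounded, by Lemma \ref{lem:rank}. Applying $\mathcal L$, we get $|\Delta-\Delta^0|\le C\,34^d\mathcal E$.

The tail bound implies
\begin{equation}\label{eqn:truncmom}
\Exp\min(\beta^4,a^4)\le Ca^{4-\alpha}N^{-\alpha/2}\qquad(a>0).
\end{equation}
Hence $\Exp\mathcal E^2\le C(N^{-2}+N^{-\alpha/2-c})$. The Efron--Stein inequality (Lemma \ref{lem:moments}) finishes the proof.
\end{proof}

By \eqref{eqn:truncmom} with $a=1/d$,
\[
\Exp\Psi(u_{ij})^2\le Cd^{\alpha-4}N^{-\alpha/2}\le C\delta_N^2.
\]
The variables $\Psi(u_{ij})$ are independent, so Lemma \ref{lem:linear} gives the first bound in \eqref{eqn:upper}.

Finally, let the law be fixed and half-heavy tailed. We have $u_{ij}=\sin^2\vartheta$ with $\vartheta=\arctan(\sqrt{\omega_0}|\beta_{ij}|)$. The event $1\le d\vartheta\le2$ has probability at least $c(d^2/N)^{\alpha/2}$, and on it $\Psi(u_{ij})\ge d^{-2}/2$. Since $\Exp\Psi(u_{ij})\le1/N$, it follows that $\Var\Psi(u_{ij})\ge c\delta_N^2$. Thus $\sum_{i,j}\Psi(u_{ij})$ is a sum of bounded independent variables whose variance is at least $cN^2\delta_N^2\to\infty$. By Lindeberg's theorem it is asymptotically normal. By Lemma \ref{lem:linear}, $\Var\Delta=o(N^2\delta_N^2)$, which completes the proof. \qed

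\section{Proof of Theorem \ref{thm:resolvent}}\label{sec:resolvent}

Resolvent traces are analytic in each entry without any smoothing, so only Lemma \ref{lem:kernel} is needed. Let $\nu$ be the density of the entries. We use the lemma with $\bar\nu=\nu$, $t=0$, and $D+2$ in place of $D$.

For $z\in\mathcal Z$ write $z=\zeta^2$. Then $|\Im\zeta|\ge\eta_0$ for some $\eta_0=\eta_0(\mathcal Z)>0$. The matrix $\zeta(z-\BA_N)^{-1}$ is the upper left block of the inverse of
$\zeta-\left(\begin{smallmatrix}0&\mathbf Y\\\mathbf Y^T&0\end{smallmatrix}\right)$.
That inverse has norm at most $2/\eta_0$ when $x_{11}$ is replaced by a complex number $x$ with $|\Im x|\le\eta_0\sqrt N/2$. Hence
\[
\phi(x):=\Exp\big[\theta_\varphi^{\BA_N}\,\big|\,x_{11}=x\big]
\]
is holomorphic and bounded by $C\|\mathfrak m\|$ in this strip.

Take $c_0=\eta_0/8$. By exchangeability of the entries and Lemma \ref{lem:kernel},
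\[
2\frac{\diff}{\diff\delta}\Exp\,\theta_\varphi^{(1+\delta)\BA_N}\Big|_{\delta=0}=PN\,\ell(\phi)=PN\int\phi w+O(N^{-D}\|\mathfrak m\|).
\]
Since $\int w=0$, the Cauchy--Schwarz inequality gives $|\int\phi w|^2\le\Var\phi(x_{11})\int w^2/\nu$. The variables $\phi(x_{ij})-\Exp\phi(x_{ij})$ are the projections of $\theta_\varphi^{\BA_N}$ on $PN$ mutually orthogonal spaces of centred functions. So $PN\Var\phi(x_{11})\le\Var\theta_\varphi^{\BA_N}$. The theorem now follows from part 1 of Lemma \ref{lem:kernel}. \qed

\appendix
\section{Appendix}

\begin{lemma}[Mecke formula, {\cite[Theorem 4.1]{LP17}}]\label{lem:mecke}
Let $\mathcal N$ be a Poisson process with finite intensity measure $\mu$. For non-negative measurable $f$,
\[
\Exp\sum_{x\in\mathcal N}f(x,\mathcal N)=\int\Exp f(x,\mathcal N+\delta_x)\,\mu(\diff x).
\]
The same holds for signed $f$ if the two sides are finite for $|f|$.
\end{lemma}

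\begin{lemma}[Bakry--\'Emery criterion, {\cite[Section 4.4.2, Lemma 2.3.3 and Appendix F]{AGZ10}}]\label{lem:be}
Give $SO(p)\times SO(n)$ the metric induced by the Hilbert--Schmidt norm. Its Ricci curvature is at least $\varkappa_0:=(\min(p,n)-2)/4$. Let $\Phi$ be smooth, with second derivative at most $\varkappa_0-\varkappa$ along unit-speed geodesics, where $\varkappa>0$. Under the probability measure with density proportional to $e^\Phi$ with respect to Haar measure, every centred $1$-Lipschitz function $f$ satisfies $\Exp e^{\lambda f}\le e^{\lambda^2/(2\varkappa)}$ for all real $\lambda$. Consequently $\Exp e^{\varkappa f^2/4}\le\sqrt2$.
\end{lemma}

\begin{lemma}[{\cite[Corollary 3.12]{BvH16}}, applied to the symmetrised matrix]\label{lem:bvh}
Let $Z$ be a $P\times N$ matrix with independent symmetric entries, of variance at most $v$ and modulus at most $b$. There is an absolute constant $c>0$ such that for all $u\ge0$,
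\[
\Prob\big(\|Z\|\ge3\sqrt{v\max(P,N)}+u\big)\le(P+N)e^{-cu^2/b^2}.
\]
\end{lemma}

\begin{lemma}\label{lem:moments}
Let $Z_1,\dots,Z_n$ be independent.
\begin{enumerate}
\item \cite[Theorem 4.1]{Pin94} If they are centred vectors in a Hilbert space and $q\ge2$, then
\[
\Exp\Big\|\sum_jZ_j\Big\|^q\le C_q\Big[\Big(\sum_j\Exp\|Z_j\|^2\Big)^{q/2}+\Exp\max_j\|Z_j\|^q\Big].
\]
\item \cite{vBE65} If they are real and centred and $1\le p\le2$, then $\Exp|\sum_jZ_j|^p\le2\sum_j\Exp|Z_j|^p$.
\item \cite[Theorem 3.1]{BLM13} If $f,f_1,\dots,f_n$ are square-integrable functions of $Z_1,\dots,Z_n$ and $f_j$ does not depend on $Z_j$, then $\Var f\le\sum_j\Exp(f-f_j)^2$.
\end{enumerate}
\end{lemma}

\begin{lemma}[{\cite[Theorem A.44]{BS10}}]\label{lem:rank}
For real matrices $M_1,M_2$ of equal size, the eigenvalue counting functions of $M_1M_1^T$ and $M_2M_2^T$ differ by at most $\rank(M_1-M_2)$. Integration by parts then gives, for $\Re s>0$,
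\[
\big|\Tr(s+M_1M_1^T)^{-1}-\Tr(s+M_2M_2^T)^{-1}\big|\le\frac{\rank(M_1-M_2)}{\Re s}.
\]
\end{lemma}

\begin{thebibliography}{BJYZ09}

\bibitem[AGZ10]{AGZ10}
G.~W. Anderson, A.~Guionnet, and O.~Zeitouni.
\newblock {\em An Introduction to Random Matrices}.
\newblock Cambridge University Press, 2010.

\bibitem[BGM16]{BGM16}
F.~Benaych-Georges and A.~Maltsev.
\newblock Fluctuations of linear statistics of half-heavy-tailed random matrices.
\newblock {\em Stochastic Process. Appl.}, 126:3331--3352, 2016.

\bibitem[BJYZ09]{BJYZ09}
Z.~Bai, D.~Jiang, J.-F. Yao, and S.~Zheng.
\newblock Corrections to LRT on large-dimensional covariance matrix by RMT.
\newblock {\em Ann. Statist.}, 37:3822--3840, 2009.

\bibitem[BLM13]{BLM13}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\newblock {\em Concentration Inequalities}.
\newblock Oxford University Press, 2013.

\bibitem[BLX23]{BLX23}
Z.~Bao, J.~Lee, and X.~Xu.
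\newblock Phase transition for the smallest eigenvalue of covariance matrices.
\newblock arXiv:2308.09581, 2023.

\bibitem[BS04]{BS04}
Z.~D. Bai and J.~W. Silverstein.
\newblock CLT for linear spectral statistics of large-dimensional sample covariance matrices.
\newblock {\em Ann. Probab.}, 32:553--605, 2004.

\bibitem[BS10]{BS10}
Z.~D. Bai and J.~W. Silverstein.
\newblock {\em Spectral Analysis of Large Dimensional Random Matrices}.
\newblock Springer, second edition, 2010.

\bibitem[BvH16]{BvH16}
A.~S. Bandeira and R.~van Handel.
\newblock Sharp nonasymptotic bounds on the norm of random matrices with independent entries.
\newblock {\em Ann. Probab.}, 44:2479--2506, 2016.

\bibitem[CL18]{CL18}
H.~W. Chung and J.~O. Lee.
\newblock Weak detection in the spiked Wigner model.
\newblock arXiv:1809.10827, 2018.

\bibitem[CL26]{CL26}
X.~Chen and S.~Li.
\newblock Low-degree hardness rules out eigenvalue tests but not eigenvector tests.
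\newblock arXiv:2611.34728, 2026.

\bibitem[CPW26]{CPW26}
H.~Chen, G.~Pan, and C.~Wang.
\newblock Phase transition of Schott's statistic for high-dimensional heavy-tailed data.
\newblock arXiv:2606.12943, 2026.

\bibitem[Dob17]{Dob17}
E.~Dobriban.
\newblock Sharp detection in PCA under correlations: all eigenvalues matter.
\newblock {\em Ann. Statist.}, 45:1810--1833, 2017.

\bibitem[GN15]{GN15}
A.~Guionnet and J.~Novak.
\newblock Asymptotics of unitary multimatrix models: the Schwinger--Dyson lattice and topological recursion.
\newblock {\em J. Funct. Anal.}, 268:2851--2905, 2015.

\bibitem[HHS26]{HHS26}
J.~Heiny, X.~Hu, and F.~Seo.
\newblock Non-Gaussian fluctuations for traces of squared sample correlation matrices in high dimensions.
\newblock arXiv:2608.05871, 2026.

\bibitem[LM22]{LM22}
A.~Lodhia and A.~Maltsev.
\newblock Covariance kernel of linear spectral statistics for half-heavy tailed Wigner matrices.
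\newblock {\em Random Matrices Theory Appl.}, article 2250054, 2022.

\bibitem[LNS99]{LNS99}
O.~Lepski, A.~Nemirovski, and V.~Spokoiny.
\newblock On estimation of the $L_r$ norm of a regression function.
\newblock {\em Probab. Theory Related Fields}, 113:221--253, 1999.

\bibitem[LP17]{LP17}
G.~Last and M.~Penrose.
\newblock {\em Lectures on the Poisson Process}.
\newblock Cambridge University Press, 2017.

\bibitem[Mal23]{Mal23}
S.~Malysheva.
\newblock Central Limit Theorem for traces of the resolvents of half-heavy tailed Sample Covariance matrices.
\newblock arXiv:2307.10848, 2023.

\bibitem[MRZ17]{MRZ17}
A.~Montanari, D.~Reichman, and O.~Zeitouni.
\newblock On the limitation of spectral methods: from the Gaussian hidden clique problem to rank one perturbations of Gaussian tensors.
\newblock {\em IEEE Trans. Inform. Theory}, 63:1572--1579, 2017.

\bibitem[OMH13]{OMH13}
A.~Onatski, M.~J. Moreira, and M.~Hallin.
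\newblock Asymptotic power of sphericity tests for high-dimensional data.
\newblock {\em Ann. Statist.}, 41:1204--1231, 2013.

\bibitem[Pin94]{Pin94}
I.~Pinelis.
\newblock Optimum bounds for the distributions of martingales in Banach spaces.
\newblock {\em Ann. Probab.}, 22:1679--1706, 1994.

\bibitem[vBE65]{vBE65}
B.~von Bahr and C.-G. Esseen.
\newblock Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$.
\newblock {\em Ann. Math. Statist.}, 36:299--303, 1965.

\bibitem[WY19]{WY19}
Y.~Wu and P.~Yang.
\newblock Chebyshev polynomials, moment matching, and optimal estimation of the unseen.
\newblock {\em Ann. Statist.}, 47:857--883, 2019.

\end{thebibliography}
\end{document}
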